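# Limits of Conditional KRR: The Best Rate Attainable with $k$ Unpenalized Features, with Applications to Boundary Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional kernel ridge regression (KRR) exempts a finite-dimensional space $\mathcal F$ from the penalty. We determine the best rate that any $k$ unpenalized features can deliver when the target is a smooth function plus an element of a known $p$-dimensional space of rougher functions.

One might expect the $p$ known functions to suffice. Over a wide range of smoothness they do not. We prove a lower bound for all continuous features and all ridge parameters, and we match it by an explicit construction, with constants uniform in $k$. Every $p$ additional features strictly improve the exponent, and no fixed number reaches the minimax rate. Depending on the smoothness, order $\log\log N$ or order $\log N$ features are necessary and sufficient for that rate.

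For the Laplace kernel on $[0,1]$ and the unit ball of $W^{2,2}$, the optimal risk with $k$ features is of order $N^{-(4\ell+3)/(5\ell+4)}$, where $\ell=\lfloor k/2\rfloor$. Unpenalizing principal eigenfunctions, however many, leaves it at $N^{-3/4}$.

## 1 Introduction

KRR shrinks every component of the target. Conditional KRR, studied by Takhanov and Assylbekov (2026), leaves a chosen space $\mathcal F$ unshrunk. They reduce the method to KRR with a residual kernel and examine two choices of $\mathcal F$: principal eigenfunctions (hard thresholding) and random features (soft thresholding). On their real data, hard thresholding gave no gain once the ridge was tuned, while their final experiment indicates that other features can help. How much can the *best* $k$ features gain over tuned KRR?

For a single known target the question is empty, because $\mathcal F$ can contain it. We ask it for a class that seems made for the method. The target is $g+w$, where $w$ is smooth and $g$ lies in a known space $\mathcal G$ of dimension $p$. KRR estimates $w$ at the minimax rate but is slowed down by $g$. Such classes arise from kinks at known locations and from boundary effects.

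Section 2 describes the setting. Section 3 gives the optimal rate for every $k$ (Theorem 3.1) and the number of features needed for the minimax rate (Corollary 3.3). The optimal features are obtained by cutting $\mathcal G$ into frequency bands. Section 4 shows that neither $\mathcal F=\mathcal G$ nor hard thresholding is optimal, and works out two examples. The theorems are proved in the appendices.

**Related work.** For a positive definite kernel, conditional KRR is the partial spline estimator (Wahba, 1990). Rice (1986) showed that its parametric coefficient can be substantially biased, and Shiau and Wahba (1988) studied its rates with a prescribed nonsmooth feature. Theorem 4.1(a) is a general random-design form of this known effect.

The boundary bias of smoothing splines was identified by Rice and Rosenblatt (1983). Karvonen, Santin and Wenzel (2025) give a recent account of the role of boundary conditions for general kernels. Known remedies change the estimator. Oehlert (1992) reweights the penalty, while Speckman (1988) and Eubank and Speckman (1991) fit the extra coefficients by a different criterion. Theorem 3.1 measures what can be achieved without such a change.

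Bing and Wang (2026) prove oracle inequalities for KRR with unpenalized linear functions. Li, Zhang and Lin (2023) prove the saturation lower bound for plain KRR. Our obstruction is different, since our smoothness never exceeds the saturation level. The operator concentration in Appendix A follows Caponnetto and De Vito (2007) and Fischer and Steinwart (2020). To our knowledge, the lower bound over all $k$-dimensional spaces, its exponents and the matching construction are new.

## 2 Conditional KRR and targets with a known singular part

Let $P$ be a probability measure with full support on a compact set $\mathcal X\subset\mathbb R^d$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(P)$. Let
$$K(x,y)=\sum_{j\ge1}\mu_j\phi_j(x)\phi_j(y),\qquad 1\ge\mu_1\ge\mu_2\ge\dots>0,$$
be a Mercer kernel, and let $T$ be its integral operator on the closed span $\mathcal L$ of the $\phi_j$. Put $\|u\|_s=\|T^{-s}u\|$ and $\mathcal H_s=\{u\in\mathcal L:\|u\|_s<\infty\}$. The RKHS is $\mathcal H_K=\mathcal H_{1/2}$, with norm $\|\cdot\|_K$. For an interval $J$, let $\Pi_J$ be the projection onto the eigenfunctions with $\mu_j\in J$. Write $\Pi_t=\Pi_{(0,t]}$.

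We observe $Y_i=f(X_i)+\varepsilon_i$ for $i\le N$. The $X_i$ are i.i.d. from $P$. The $\varepsilon_i$ are i.i.d., centered, independent of the inputs, and have variance $\sigma^2>0$. For a finite-dimensional $\mathcal F\subset C(\mathcal X)$ and $\lambda>0$, conditional KRR returns $\hat f=\hat u+\hat\psi$, where
$$(\hat u,\hat\psi)\in\arg\min_{u\in\mathcal H_K,\ \psi\in\mathcal F}\ \frac1N\sum_{i=1}^N\big(Y_i-u(X_i)-\psi(X_i)\big)^2+\lambda\|u\|_K^2. \tag{1}$$
This has the same normal equations as the native-space formulation of Takhanov and Assylbekov. If $\hat\psi$ is not unique, we take the one of least $L_2(P)$ norm.

Fix a subspace $\mathcal G\subset\mathcal L$ of dimension $p\ge1$, and exponents
$$1-r<\rho<r\le1,\qquad \rho\ne\tfrac12. \tag{2}$$
We make three assumptions.

* **(A1)** $\mu_j\asymp j^{-1/\beta}$ for some $\beta\in(0,1)$.
* **(A2)** $\|\Pi_tg\|\asymp t^\rho\|g\|$, uniformly over $g\in\mathcal G$ and $t\in(0,1]$.
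* **(A3)** $\sup_x\sum_j\mu_j^{2\gamma}\phi_j(x)^2\le\kappa^2<\infty$ for some $\gamma\in(0,\frac12]$ with $\gamma<\rho$.

Assumption (A2) says that the nonzero elements of $\mathcal G$ have smoothness exactly $\rho$. Assumption (A3) is the usual embedding condition, and it holds automatically with $\gamma=\frac12$ if $\rho>\frac12$. It makes eigenexpansions in $\mathcal H_\gamma$ converge uniformly, so $\mathcal H_\gamma\subset C(\mathcal X)$.

**Definition 2.1.** The target class and the worst-case risk are
$$\mathcal C=\{g+w:\ g\in\mathcal G,\ \|g\|\le1,\ \|w\|_r\le1\},\qquad \mathcal R_N(\mathcal F,\lambda)=\sup_{f\in\mathcal C}\mathbb E_\varepsilon\|\hat f-f\|^2 .$$
The risk is a function of the inputs. The rate and the ridge associated with smoothness $\theta$ are
$$\Psi_N(\theta)=N^{-2\theta/(2\theta+\beta)},\qquad \lambda_\theta=N^{-1/(2\theta+\beta)} .$$

The minimax rate for the smooth part alone is $\Psi_N(r)$ (Caponnetto and De Vito, 2007). If $\rho>r$, then $\mathcal G\subset\mathcal H_r$ and there is nothing to correct. If $\rho<\min(r,1-r)$, then $\mathcal F=\mathcal G$ already attains $\Psi_N(r)$ (Remark D.1). Apart from borderline values, (2) is therefore the whole nontrivial range for $r\le1$.

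## 3 The best rate attainable with $k$ unpenalized features

Put $\bar\rho=\max(\rho,1-\rho)$ and $q=\frac{r-\bar\rho}{1-\bar\rho}\in(0,1]$. Define
$$z_0=\frac1{1-\rho},\qquad z_j=\frac1{1-\bar\rho}+qz_{j-1},\qquad \theta_j=1-\frac1{z_j}.$$
Explicitly,
$$z_j=\frac{1-q^j}{1-r}+\frac{q^j}{1-\rho}\quad(r<1),\qquad z_j=\frac1{1-\rho}+\frac j{1-\bar\rho}\quad(r=1). \tag{3}$$
Thus $\rho=\theta_0<\theta_1<\cdots$ and $\theta_j\to r$. The recursion says that, for any $M\ge1$, the scales $t_j=M^{-z_j}$ satisfy
$$t_0^{\rho-1}=M,\qquad t_j^{\bar\rho-1}\,t_{j-1}^{\,r-\bar\rho}=M\quad(j\ge1). \tag{4}$$

**Theorem 3.1.** *Assume (2) and (A1)–(A3). There are $c,C,N_0>0$, depending only on $K,P,\mathcal G,r,\sigma$, such that the following holds for all $N\ge N_0$ and all $k\ge0$, with $\ell=\lfloor k/p\rfloor$.*

*(a) For every $\mathcal F\subset C(\mathcal X)$ of dimension at most $k$, with probability at least $1-N^{-c}$,*
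$$\inf_{\lambda>0}\mathcal R_N(\mathcal F,\lambda)\ \ge\ c\,\Psi_N(\theta_\ell).$$

*(b) There are a space $\mathcal F$ of dimension at most $k$ and a ridge $\lambda$ such that, with probability at least $1-N^{-c}$,*
$$\mathcal R_N(\mathcal F,\lambda)\ \le\ C\,\Psi_N(\theta_\ell).$$

In (a), the features may depend on $N$, $K$, $P$, $\mathcal G$, $r$ and $\sigma$, but not on the sample. They need not lie in the RKHS, and their supremum norms do not enter the bound. Random features drawn independently of the sample are covered by conditioning on them.

For $1\le\ell\le\lceil\log N\rceil$, the construction in (b) is
$$\lambda=\lambda_{\theta_\ell},\qquad t_j=\lambda^{z_j/z_\ell},\qquad \mathcal F=\Pi_{(t_1,t_0]}\mathcal G\oplus\dots\oplus\Pi_{(t_{\ell-1},t_{\ell-2}]}\mathcal G\oplus\Pi_{(0,t_{\ell-1}]}\mathcal G. \tag{5}$$
It discards the lowest frequencies of $\mathcal G$ and cuts the rest into $\ell$ bands, each with its own free coefficients.

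**Remark 3.2.** Here is the reason for cutting. A feature occupying the band $(s,t]$ acquires a spurious coefficient from the smooth part $w$ through its low-frequency end. That coefficient also multiplies its high-frequency end, which the penalized part cannot cancel cheaply. The resulting error is of order $\lambda s^{\bar\rho-1}t^{r-\bar\rho}$. The part of $g$ left outside all bands costs $\lambda t_0^{\rho-1}$, and (4) equalizes these errors. Part (a) shows that no other choice of features avoids them.

By (3),
$$\log\frac{\Psi_N(\theta_\ell)}{\Psi_N(r)}\asymp(r-\theta_\ell)\log N\asymp\begin{cases}q^\ell\log N,&r<1,\\[2pt] \dfrac{\log N}{\ell+1},&r=1.\end{cases} \tag{6}$$
Together with Theorem 3.1, this gives the following.

**Corollary 3.3.** *There exist spaces $\mathcal F_N$ of dimension at most $k_N$ and ridges for which $\mathcal R_N=O_{\mathbb P}(\Psi_N(r))$ if and only if*
$$k_N\ge\frac{p\,\log\log N}{\log(1/q)}-O(1)\quad\text{when }r<1,\qquad\qquad \liminf_N\frac{k_N}{\log N}>0\quad\text{when }r=1 .$$

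In particular, absorbing even one known function takes an unbounded number of unpenalized features.

## 4 Applications of Theorem 3.1

### 4.1 Injecting $\mathcal G$ itself, and hard thresholding

Let $\Phi_k=\operatorname{span}(\phi_1,\dots,\phi_k)$.

**Theorem 4.1.** *Under the assumptions of Theorem 3.1, for large $N$ and with probability at least $1-N^{-c}$:*

*(a) $\inf_\lambda\mathcal R_N(\mathcal G,\lambda)\asymp\Psi_N(\bar\rho)$.*

*(b) $\inf_{k,\lambda}\mathcal R_N(\Phi_k,\lambda)\asymp\Psi_N(\rho)$, where $k\ge0$ ranges over all values for which the matrix $[\phi_j(X_i)]_{j\le k,\,i\le N}$ has rank $k$.*

Hard thresholding thus never improves on the rate of tuned KRR over $\mathcal C$. If $\rho>\frac12$, neither does injecting $\mathcal G$. Since $\theta_1>\bar\rho$, the space $\mathcal G$ is always polynomially worse than the best space of the same dimension.

### 4.2 The Laplace kernel on an interval

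Let $K(x,y)=e^{-|x-y|}$ and let $P$ be uniform on $[0,1]$. Then $u=Th$ is the solution of
$$u-u''=2h,\qquad u'(0)=u(0),\qquad u'(1)=-u(1).$$
Take $r=1$ and $\mathcal G=\operatorname{span}(K(0,\cdot),K(1,\cdot))=\operatorname{span}(e^{-x},e^x)$. Every $f\in W^{2,2}$ splits as $g+w$, with $w=\frac12T(f-f'')$ and $g\in\mathcal G$. So the unit ball of $W^{2,2}$ lies between two constant multiples of $\mathcal C$.

The eigenpairs are $\mu_n=2/(1+\omega_n^2)$ and $\phi_n\propto\cos(\omega_nx-\arctan\omega_n^{-1})$, where $\omega_n=(n-1)\pi+2\arctan\omega_n^{-1}$. Hence $\beta=\frac12$, $|\phi_n(0)|\asymp1$ and $\phi_n(1)=(-1)^{n-1}\phi_n(0)$. For $g=aK(0,\cdot)+bK(1,\cdot)$,
$$\sum_{n\ge m}\langle g,\phi_n\rangle^2=\sum_{n\ge m}\mu_n^2\phi_n(0)^2\big(a+(-1)^{n-1}b\big)^2\asymp(a^2+b^2)\,m^{-3}.$$
This is (A2) with $p=2$ and $\rho=\frac34$, so $z_\ell=4(\ell+1)$.

**Corollary 4.2.** *For the Laplace kernel and the unit ball of $W^{2,2}[0,1]$, the optimal risk with $k$ unpenalized features is, in the sense of Theorem 3.1, of order*
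$$N^{-\frac{4\ell+3}{5\ell+4}},\qquad \ell=\lfloor k/2\rfloor .$$

### 4.3 A periodic kernel and a known kink

Take the kernel $K(x,y)=1+\sum_{n\ge1}n^{-4}\cos n(x-y)$ with uniform inputs on $[0,2\pi]$. It belongs to the family used in the synthetic experiments of Takhanov and Assylbekov. Let $\mathcal G$ be spanned by
$$\sum_{n\ge1}n^{-2}\cos nx=\frac{(x-\pi)^2}4-\frac{\pi^2}{12},$$
whose periodic extension has one kink. Let $w$ range over the periodic $W^{3,2}$ ball. Then $\beta=\frac14$, $\rho=\frac38$, $r=\frac34$ and $q=\frac13$, and (A3) holds with $\gamma=\frac14$.

The table lists the exponent $\alpha$ of the rate $N^{-\alpha}$ in both examples.

| Unpenalized space | Laplace ($p=2$) | Periodic ($p=1$) |
|---|---|---|
| None, or the best $\Phi_k$ | $3/4$ | $3/4$ |
| $\mathcal G$ | $3/4$ | $5/6$ |
| Best of dimension $p$ | $7/9$ | $11/13$ |
| Best of dimension $2p$ | $11/14$ | $41/48$ |
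| Best of unrestricted dimension (minimax) | $4/5$ | $6/7$ |

Reaching the last row takes order $\log N$ features in the first example and $\log_3\log N+O(1)$ in the second.

## 5 Conclusions and open problems

For targets with a known singular part, Theorem 3.1 determines up to constants how far any choice of unpenalized features can improve KRR. We have not treated the borderline values of $\rho$, smoothness $r>1$, or features and ridges chosen from the labels. It would also be interesting to know whether singularities of different orders can share features. That question arises for cubic smoothing splines with $W^{4,2}$ targets.

## References

* Bing, X. and Wang, C. Adaptive kernel ridge regression with linear structure: sharp oracle inequalities and minimax optimality. arXiv:2605.11806, 2026.
* Caponnetto, A. and De Vito, E. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7, 2007.
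* Eubank, R. L. and Speckman, P. A bias reduction theorem with applications in nonparametric regression. *Scand. J. Statist.* 18, 1991.
* Fischer, S. and Steinwart, I. Sobolev norm learning rates for regularized least-squares algorithms. *JMLR* 21, 2020.
* Karvonen, T., Santin, G. and Wenzel, T. General superconvergence for kernel-based approximation. arXiv:2505.11435, 2025.
* Li, Y., Zhang, H. and Lin, Q. On the saturation effect of kernel ridge regression. *ICLR*, 2023.
* Oehlert, G. W. Relaxed boundary smoothing splines. *Ann. Statist.* 20, 1992.
* Rice, J. Convergence rates for partially splined models. *Statist. Probab. Lett.* 4, 1986.
* Rice, J. and Rosenblatt, M. Smoothing splines: regression, derivatives and deconvolution. *Ann. Statist.* 11, 1983.
* Shiau, J.-J. H. and Wahba, G. Rates of convergence of some estimators for a semiparametric model. *Comm. Statist. Simulation Comput.* 17, 1988.
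* Speckman, P. Kernel smoothing in partial linear models. *J. Roy. Statist. Soc. B* 50, 1988.
* Takhanov, R. and Assylbekov, Z. Conditional KRR: injecting unpenalized features into kernel methods with applications to kernel thresholding. arXiv:2605.26067, 2026.
* Tropp, J. A. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.
* Wahba, G. *Spline Models for Observational Data*. SIAM, 1990.

## A Auxiliary results

Throughout, $N$ is large, and the constants $c,C>0$ do not depend on $N,k,\mathcal F,\lambda$. We use the notation
$$\langle u,v\rangle_N=\frac1N\sum_iu(X_i)v(X_i),\qquad R=\lambda(T+\lambda)^{-1},\qquad U_t=\operatorname{span}\{\phi_j:\mu_j>t\},\qquad n(t)=\dim U_t .$$
By (A1), $n(t)\le Ct^{-\beta}$ for all $t>0$, and $n(t)\ge ct^{-\beta}$ for small $t$.

Set $\eta=N^{-4/(4+\beta)}$ and $\tau=\eta^{1/(2\gamma)}$. For $\theta\in[\rho,r]$ we have $\lambda_\theta\ge\lambda_\rho$ and $\lambda_\theta^{2\theta}=\lambda_\theta^{-\beta}/N=\Psi_N(\theta)\ge N^{-2/(2+\beta)}$. Therefore, uniformly in such $\theta$,
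$$\tau^\rho\le\sqrt\eta=o(\lambda_\theta^\theta),\qquad \tau=o(\lambda_\rho). \tag{7}$$
On $\mathcal H_\gamma$ define the Hilbert norms
$$[u]^2=\tau\|(I-\Pi_\tau)u\|_K^2+\eta\|\Pi_\tau u\|_\gamma^2,\qquad \|u\|_*^2=\|u\|^2+[u]^2 .$$
The $j$-th weight of $[\cdot]^2$ is $\min\{\tau/\mu_j,(\tau/\mu_j)^{2\gamma}\}$. Hence
$$[u]\le\sqrt\eta\,\|u\|_\gamma,\qquad [u]\le\sqrt\tau\,\|u\|_K,\qquad \|\Pi_\tau u\|\le[\Pi_\tau u],\qquad \|u\|_*^2\le2\|u\|^2+[\Pi_\tau u]^2 . \tag{8}$$

### A.1 Spectral estimates

Let $\nu_j$ be the norm of the orthogonal projection of $\phi_j$ onto $\mathcal G$, and let
$$\mathcal E=\{b\in\mathcal L:\ |\langle b,\phi_j\rangle|\le2\nu_j\text{ for all }j\}.$$
This set contains every sum $\sum_i\Pi_{J_i}g_i$ with disjoint intervals $J_i$, $g_i\in\mathcal G$ and $\|g_i\|\le2$.

**Lemma A.1.** *Let $b\in\mathcal E$ and $t\in(0,1]$, and fix $s\in[0,1]$.*

1. *If $s<\rho$, then $\|\Pi_tb\|_s\le Ct^{\rho-s}$. If $s>\rho$, then $\|(I-\Pi_t)b\|_s\le Ct^{\rho-s}$.*
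2. *$\|Rb\|\le C\lambda^\rho$ for $\lambda\le1$, and $\|\Pi_tb\|_*\le Ct^\rho$ for $t\ge\tau$.*
3. *There is a constant $L_0>1$ with $\|\Pi_{(t/L_0,t]}g\|\ge ct^\rho\|g\|$ for all $g\in\mathcal G$.*
4. *Every $f\in\mathcal C$ satisfies $\|f\|_\gamma\le C$, $\|\Pi_tf\|\le Ct^\rho$ and $[\Pi_\tau f]\le C\tau^\rho$.*

*Proof.* Summing (A2) over an orthonormal basis of $\mathcal G$ gives $\|\Pi_tb\|\le Ct^\rho$ for all $t>0$. Part 1 follows by summing geometric series over dyadic bands.

Part 2 follows from part 1 and the inequalities $\|Rb\|\le\|\Pi_\lambda b\|+\lambda\|(I-\Pi_\lambda)b\|_1$ and $[\Pi_tb]\le\tau^\gamma\|\Pi_tb\|_\gamma$.

For part 3, apply (A2) to $\|\Pi_tg\|^2-\|\Pi_{t/L_0}g\|^2$ with $L_0$ large.

Part 4 follows from parts 1 and 2 for the component $g$, and from $\|\Pi_tw\|_s\le t^{r-s}\|w\|_r$ (for $s\le r$) for the component $w$. ∎

### A.2 Concentration of empirical inner products

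We use Theorem 7.7.1 of Tropp (2015). Let $Z_i$ be independent centered symmetric matrices with $\|Z_i\|\le D$ and $\sum_i\mathbb EZ_i^2\preceq W$. Then, for $x\ge\|W\|^{1/2}+D/3$,
$$\mathbb P\Big(\lambda_{\max}\big(\textstyle\sum_iZ_i\big)\ge x\Big)\le4\,\frac{\operatorname{tr}W}{\|W\|}\exp\Big(-\frac{x^2/2}{\|W\|+Dx/3}\Big).$$

**Lemma A.2.** *There is an event $\Omega$ of probability at least $1-N^{-c}$ on which*
$$|\langle u,v\rangle_N-\langle u,v\rangle|\le\tfrac16\|u\|_*\|v\|_*\qquad(u,v\in\mathcal H_\gamma). \tag{9}$$
*If $\dim\mathcal F\le\log^2N$, there is an event $\Omega_{\mathcal F}\subset\Omega$ of probability at least $1-N^{-c}$ on which also*
$$|\langle u+\psi,v\rangle_N|\le3\big(\|u+\psi\|+[u]\big)\|v\|_*\qquad(u,v\in\mathcal H_\gamma,\ \psi\in\mathcal F). \tag{10}$$

*Proof.* Write $\|u\|_*^2=\sum_jd_j\langle u,\phi_j\rangle^2$. Since $d_j\ge\eta\mu_j^{-2\gamma}$, assumption (A3) gives $\sum_j\phi_j(x)^2/d_j\le D:=\kappa^2/\eta$. The ratio $N/D$ grows like a positive power of $N$.

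Let $\xi(x)=(\phi_j(x)/\sqrt{d_j})_{j\le n}$ and $\Sigma=\mathbb E\,\xi\xi^\top$. Then $\frac12\le\|\Sigma\|\le1$ and $\operatorname{tr}\Sigma\le D$. Apply Tropp's inequality to $\pm(\xi(X_i)\xi(X_i)^\top-\Sigma)$ with $W=ND\Sigma$ and $x=N/6$. It shows that (9) fails on $\Phi_n$ with probability at most $16De^{-N/(76D)}$. These failure events increase with $n$, so letting $n\to\infty$ proves (9).

For (10), equip $\mathcal H_\gamma\times\mathcal F$ with the positive definite form $Q(u,\psi)=\|u+\psi\|^2+[u]^2$. On $\mathcal H_\gamma\times\{0\}$ this form is $\|\cdot\|_*^2$, so that subspace is complete. Its orthogonal complement has dimension $\dim\mathcal F$. Choose an orthonormal basis $(u_l,\psi_l)$ of the complement, and put $\zeta_l=u_l+\psi_l$. These functions are deterministic and satisfy $\|\zeta_l\|\le1$. Define
$$\Delta_l^2=\sup_{\|v\|_*\le1}\big(\langle\zeta_l,v\rangle_N-\langle\zeta_l,v\rangle\big)^2=\sum_jd_j^{-1}\big(\langle\zeta_l,\phi_j\rangle_N-\langle\zeta_l,\phi_j\rangle\big)^2 .$$
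Then $\mathbb E\Delta_l^2\le D/N$. By Markov's inequality, $\sum_l\Delta_l^2\le1$ except with probability $D\log^2N/N$. Let $\Omega_{\mathcal F}$ be the intersection of this event with $\Omega$.

If $Q(u,\psi)\le1$, then $u+\psi=u_0+\sum_lc_l\zeta_l$ with $\|u_0\|_*\le1$ and $\sum_lc_l^2\le1$. On $\Omega_{\mathcal F}$ we obtain
$$|\langle u+\psi,v\rangle_N|\le|\langle u+\psi,v\rangle|+\tfrac16\|v\|_*+\|v\|_*\le3\|v\|_*. \qquad∎$$

### A.3 The smoother and its population version

Let $A_{\mathcal F}:\mathbb R^N\to L_2(P)$ be the linear map from labels to $\hat f$. Write $A_0$ when $\mathcal F=\{0\}$. We apply these maps to functions through their values on the sample. For noiseless labels $f$, denote the solution of (1) by $(u_f,\psi_f)$, and put
$$e_f=f-u_f-\psi_f,\qquad m_{\mathcal F}(f,h)=\lambda^{-1}\langle e_f,h\rangle_N .$$
Then
$$\mathcal R_N=B^2+V,\qquad B=\sup_{f\in\mathcal C}\|e_f\|,\qquad V=\mathbb E_\varepsilon\|A_{\mathcal F}\varepsilon\|^2=\frac{\sigma^2}N\sum_{l=1}^N\|A_{\mathcal F}y_l\|^2, \tag{11}$$
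where $(y_l)$ is any $\langle\cdot,\cdot\rangle_N$-orthonormal basis of $\mathbb R^N$.

**Lemma A.3.** *The form $m_{\mathcal F}$ is symmetric and positive semidefinite, and*
$$\|u_f\|_K^2\le m_{\mathcal F}(f,f)=\min_{u,\psi}\big\{\lambda^{-1}\|f-u-\psi\|_N^2+\|u\|_K^2\big\}.$$
*In particular, $|m_{\mathcal F}(f,h)|\le\|f\|_K\|h\|_K$ on $\mathcal H_K$. Moreover, $A_{\mathcal F}=A_0$ on a subspace of $\mathbb R^N$ of codimension at most $\dim\mathcal F$.*

*Proof.* The normal equations of (1) are
$$\langle e_f,\psi\rangle_N=0\quad(\psi\in\mathcal F),\qquad \langle e_f,a\rangle_N=\lambda\langle u_f,a\rangle_K\quad(a\in\mathcal H_K). \tag{12}$$
Substituting $h=e_h+u_h+\psi_h$ gives $m_{\mathcal F}(f,h)=\lambda^{-1}\langle e_f,e_h\rangle_N+\langle u_f,u_h\rangle_K$. This proves symmetry, positivity and the displayed formula. Taking $(u,\psi)=(f,0)$ and using Cauchy–Schwarz gives the bound on $\mathcal H_K$.

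Finally, suppose that $\langle y-A_0y,\psi\rangle_N=0$ for all $\psi\in\mathcal F$. Then $(A_0y,0)$ solves the normal equations for the labels $y$, so $A_{\mathcal F}y=A_0y$. ∎

For $\mathcal F\subset\mathcal H_\gamma$ and $f\in\mathcal H_\gamma$, let $\bar\psi_f$ be the projection of $f$ onto $\mathcal F$ in the inner product $\langle R\,\cdot,\cdot\rangle$. Put $\bar e_f=R(f-\bar\psi_f)$ and $\bar u_f=\lambda^{-1}T\bar e_f$. Then $f=\bar e_f+\bar u_f+\bar\psi_f$. The barred functions satisfy (12) with $\langle\cdot,\cdot\rangle$ in place of $\langle\cdot,\cdot\rangle_N$.

**Lemma A.4.** *Let $\lambda\ge\lambda_\rho$ and $\mathcal F\subset\mathcal H_\gamma$. On $\Omega$ the following hold.*

1. *If $\Pi_\tau\mathcal F=\{0\}$, then $\|e_f-\bar e_f\|\le\frac9{10}\|\bar e_f\|+[\Pi_\tau f]$ for all $f\in\mathcal H_\gamma$.*
2. *If $\lambda\le1$ and $\Pi_\lambda\mathcal F\subset\Pi_\lambda\mathcal G$, then $\|e_f-\bar e_f\|\le\frac9{10}\|\bar e_f\|+C\tau^\rho$ for all $f\in\mathcal C$.*

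*In both cases, $\|A_{\mathcal F}y\|^2\le2\|y\|_N^2$ for all $y$.*

*Proof.* For $u\in\mathcal H_K$, $\psi\in\mathcal F$ and $v=u+\psi$, put
$$S=\|v\|^2+\lambda\|u\|_K^2,\qquad S_N=\|v\|_N^2+\lambda\|u\|_K^2 .$$
Minimizing over $u$ coordinatewise gives $S\ge\langle R\psi,\psi\rangle\ge\frac12\|\Pi_\lambda\psi\|^2$. In case 1, $[\Pi_\tau\psi]=0$. In case 2, $\Pi_\lambda\psi=\Pi_\lambda g$ for some $g\in\mathcal G$, so
$$[\Pi_\tau\psi]\le C\tau^\rho\|g\|\le C(\tau/\lambda)^\rho\|\Pi_\lambda\psi\|. \tag{13}$$
In either case, (7) and (8) give $[\Pi_\tau v]^2\le2\tau\|u\|_K^2+2[\Pi_\tau\psi]^2\le S$. Hence, by (8) and (9),
$$\|v\|_*^2\le3S,\qquad S_N\ge S/2 . \tag{14}$$

Take $(u,\psi)=(u_f-\bar u_f,\psi_f-\bar\psi_f)$, so that $v=\bar e_f-e_f$. Subtracting the two sets of normal equations gives
$$S_N=\langle\bar e_f,v\rangle_N-\langle\bar e_f,v\rangle\le\tfrac16\|\bar e_f\|_*\sqrt{3S}.$$
Consequently,
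$$\|v\|\le\sqrt S\le\frac{\|\bar e_f\|_*}{\sqrt3}\le\sqrt{2/3}\,\|\bar e_f\|+[\Pi_\tau f]+[\Pi_\tau\bar\psi_f].$$
This proves part 1. For part 2, combine (13) with $\|\Pi_\lambda\bar\psi_f\|\le\|\Pi_\lambda f\|+2\|\bar e_f\|$, Lemma A.1(4) and $\tau/\lambda=o(1)$.

Finally, if $(u,\psi)$ solves (1) for labels $y$, then $S_N=\langle y,v\rangle_N\le\|y\|_N\sqrt{S_N}$. So $\|v\|^2\le2S_N\le2\|y\|_N^2$. ∎

## B Proof of Theorem 3.1(a)

### B.1 Bounds from counting dimensions

**Lemma B.1.** *On $\Omega$, the following hold for every $\mathcal F$ of dimension at most $k$ and every $\lambda>0$.*

1. *If $\|e_f\|\le\frac12\|f\|$ on a subspace $U\subset U_\tau$, then $V\ge\sigma^2\dim U/(6N)$.*
2. *$\mathcal R_N\ge c\Psi_N(r)$.*
3. *If $\theta\in[\rho,r]$, $\lambda\le\lambda_\theta$ and $k\le n(16\lambda_\theta)/2$, then $V\ge c\Psi_N(\theta)$.*
4. *If $\lambda\ge\lambda_\rho$ and $k\le\log^2N$, then $B\ge c(\lambda^{-\beta}+k+1)^{-r/\beta}$.*

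*Proof.* 1. By (8) and (9), $\frac23\|f\|^2\le\|f\|_N^2\le\frac43\|f\|^2$ on $U_\tau$. So sampling is injective on $U$, and $\|A_{\mathcal F}f\|^2\ge\frac3{16}\|f\|_N^2$ there. Now apply (11).

2. Suppose that $B<\lambda_r^r/2$, since otherwise there is nothing to prove. Then $\|e_f\|\le B\|f\|_r\le\frac12\|f\|$ on $U_{\lambda_r}$. Part 1 gives $V\ge c\lambda_r^{-\beta}/N$.

3. Let $f\in\mathcal H_K$ and $e=f-A_0f$. By (12), $\|e\|_N^2=\lambda\langle f-e,e\rangle_K$. Hence $\|e\|_K\le\|f\|_K$ and $\|e\|_N^2\le\lambda\|f\|_K^2$. By (8) and (9),
$$\|e\|^2\le2(\lambda+\tau)\|f\|_K^2\le4\lambda_\theta\|f\|_K^2 .$$
This is at most $\frac14\|f\|^2$ for $f\in U_{16\lambda_\theta}$. By Lemma A.3, $A_{\mathcal F}=A_0$ on a subspace of $U_{16\lambda_\theta}$ of dimension at least $n(16\lambda_\theta)/2$. Apply part 1 to that subspace.

4. Let $n=n(\lambda)$. By Lemma A.3, the span of $\phi_{n+1},\dots,\phi_{n+k+1}$ contains a unit vector $f$ with $A_{\mathcal F}f=A_0f$. We have $\mu_{n+k+1}\ge c(\lambda^{-\beta}+k+1)^{-1/\beta}>\tau$, so $\Pi_\tau f=0$. Lemma A.4(1), applied to plain KRR, gives $\|f-A_0f\|\ge\frac1{10}\|Rf\|\ge\frac1{20}$. Since $\|f\|_r\le\mu_{n+k+1}^{-r}$, the claim follows. ∎

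### B.2 The bias of an arbitrary unpenalized space

In this subsection $\dim\mathcal F\le\log^2N$ and $\lambda\ge\lambda_\rho$, and we work on $\Omega_{\mathcal F}$. Put
$$\delta=\frac{B+\sqrt\eta}{\lambda}.$$

**Lemma B.2.** *$|m_{\mathcal F}(f,v)|\le C\delta\|v\|_*$ for all $f\in\mathcal C$ and $v\in\mathcal H_\gamma$. By homogeneity, $|m_{\mathcal F}(w,v)|\le C\delta\|w\|_r\|v\|_*$ for all $w\in\mathcal H_r$.*

*Proof.* Use the competitor $((I-\Pi_\tau)f,0)$ in Lemma A.3. With (8) and (9), this gives
$$\tau\|u_f\|_K^2\le\frac\tau\lambda\|\Pi_\tau f\|_N^2+\tau\|(I-\Pi_\tau)f\|_K^2\le3[f]^2\le C\eta .$$
Hence $[f-u_f]\le C\sqrt\eta$. Now apply (10) to $e_f=(f-u_f)-\psi_f$. ∎

The next lemma is the central step. By counting dimensions, we find a function that agrees with an element of $\mathcal G$ on each of $\ell+1$ bands and on which the features have no effect. We then test it on the band where that element is largest.

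**Lemma B.3.** *There is a constant $L\ge L_0$ with the following property. Suppose that $\dim\mathcal F<p(\ell+1)$, that $M\ge1$, and that the scales $t_j=M^{-z_j}$ satisfy*
$$t_\ell\ge L\lambda,\qquad t_{j-1}\ge L^2t_j\quad(1\le j\le\ell).$$
*Then $\delta\ge cM$.*

*Proof.* Until $L$ is fixed at the end, no constant depends on $L$ or $\ell$. Put $s_0=1$ and $s_{\ell+1}=0$. For $1\le j\le\ell$, put
$$s_j=t_{j-1}/L\quad\text{if }\rho>\tfrac12,\qquad\qquad s_j=Lt_j\quad\text{if }\rho<\tfrac12 .$$
In both cases $Lt_j\le s_j\le t_{j-1}/L$. So the intervals $J_j=(s_{j+1},s_j]$, $0\le j\le\ell$, partition $(0,1]$, and $J_j\supset(t_j/L_0,t_j]$.

*Step 1: a function on which the features have no effect.* The space $\mathcal G^{\ell+1}$ has dimension larger than $\dim\mathcal F$. By Lemma A.3, there is a nonzero tuple $(g_0,\dots,g_\ell)$ for which
$$b=\sum_{j=0}^\ell\Pi_{J_j}g_j$$
satisfies $A_{\mathcal F}b=A_0b$. Normalize it so that $\max_j\|g_j\|=\|g_i\|=1$. Then $b$ and $b-g_i$ belong to $\mathcal E$. Let $a=\Pi_{(t_i/L_0,t_i]}g_i$. By Lemma A.1,
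$$\|a\|_*\le Ct_i^\rho,\qquad \|a\|_s\le Ct_i^{\rho-s}\ \ (0\le s\le1),\qquad \langle b,T^{-1}a\rangle=\|a\|_K^2\ge c_0t_i^{2\rho-1}.$$

*Step 2: a lower bound on $m_{\mathcal F}(b,a)$.* Lemma A.4(1) for plain KRR and Lemma A.1(2) give $\|b-A_0b\|\le C\lambda^\rho$. Since $e_b=b-A_0b$, equation (12) for plain KRR yields
$$m_{\mathcal F}(b,a)=\langle A_0b,T^{-1}a\rangle\ge c_0t_i^{2\rho-1}-C\lambda^\rho t_i^{\rho-1}\ge(c_0-CL^{-\rho})\,t_i^{2\rho-1}. \tag{15}$$

*Step 3: an upper bound.* Write $b=g_i+b^++b^-$, where
$$b^+=(I-\Pi_{s_i})(b-g_i),\qquad b^-=\Pi_{s_{i+1}}(b-g_i).$$
If $i=0$ then $b^+=0$, and if $i=\ell$ then $b^-=0$. In those cases the corresponding estimates below are not needed. By Lemma B.2, $t_i\le t_0$ and (4),
$$|m_{\mathcal F}(g_i,a)|\le C\delta t_i^\rho\le C\frac\delta M\,t_i^{2\rho-1}.$$

Suppose that $\rho>\frac12$. Bound the term $b^-$ by Lemma A.3 and the term $b^+$ by Lemma B.2. With Lemma A.1 and (4), this gives
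$$|m_{\mathcal F}(b^-,a)|\le\|b^-\|_K\|a\|_K\le CL^{1/2-\rho}\,t_i^{2\rho-1},$$
$$|m_{\mathcal F}(b^+,a)|\le C\delta\|b^+\|_r\|a\|_*\le CL\delta\,t_{i-1}^{\rho-r}t_i^\rho=CL\frac\delta M\,t_i^{2\rho-1}.$$

Suppose that $\rho<\frac12$. Now the two lemmas exchange roles, and the symmetry of $m_{\mathcal F}$ lets us treat $a$ as the target:
$$|m_{\mathcal F}(b^+,a)|\le\|b^+\|_K\|a\|_K\le CL^{\rho-1/2}\,t_i^{2\rho-1},$$
$$|m_{\mathcal F}(a,b^-)|\le C\delta\|a\|_r\|b^-\|_*\le CL\delta\,t_i^{\rho-r}t_{i+1}^\rho=CL\frac\delta M\,t_i^{2\rho-1}.$$

In both cases, comparison with (15) gives
$$c_0\le CL^{-\rho}+CL^{-|\rho-1/2|}+CL\,\delta/M .$$
Fix $L$ so that the first two terms sum to at most $c_0/2$. ∎

### B.3 Final steps of the proof

Let $\theta=\theta_\ell$. If $k>\log^2N$, then $\Psi_N(\theta)\le C\Psi_N(r)$ by (6), and Lemma B.1(2) proves the claim. Assume therefore that $k\le\log^2N$, and work on $\Omega_{\mathcal F}$, which does not depend on $\lambda$.

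If $\lambda\le\lambda_\theta$, Lemma B.1(3) gives $V\ge c\Psi_N(\theta)$.

Let $\lambda>\lambda_\theta$. If $\lambda>1/L$ or $\lambda^{-\beta}<k+1$, Lemma B.1(4) gives $B\ge c(\log N)^{-2/\beta}$, which is more than enough. Otherwise the same lemma gives $B\ge c\lambda^r$. In that case put $M=(L\lambda)^{-1/z_\ell}\ge1$, so that $t_\ell=L\lambda$ and $\lambda M\ge\lambda^\theta/L$. There are two possibilities.

* If $t_{j-1}\ge L^2t_j$ for all $1\le j\le\ell$, then Lemma B.3 gives $B+\sqrt\eta\ge c\lambda M$.
* If $t_{j-1}<L^2t_j$ for some such $j$, then (4) gives $M\le L^2t_j^{r-1}\le L^2\lambda^{r-1}$. Hence $B\ge c\lambda^r\ge c\lambda M$.

Either way, $B+\sqrt\eta\ge c\lambda_\theta^\theta$. By (7), $B^2\ge c\Psi_N(\theta)$. ∎

## C Proof of Theorem 3.1(b)

**Lemma C.1.** *Let $\theta\in[\rho,r]$ and $\lambda=\lambda_\theta$. Let $\mathcal F\subset\mathcal H_\gamma$ satisfy $\dim\mathcal F\le\log^2N$ and $\Pi_\lambda\mathcal F\subset\Pi_\lambda\mathcal G$. If $\sup_{f\in\mathcal C}\|\bar e_f\|\le C\lambda^\theta$, then $\mathcal R_N(\mathcal F,\lambda)\le C\Psi_N(\theta)$ with probability at least $1-N^{-c}$.*

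*Proof.* Work on $\Omega$. Lemma A.4(2) and (7) give $B\le C\lambda^\theta$. By (11) and the last statements of Lemmas A.3 and A.4,
$$V\le\mathbb E_\varepsilon\|A_0\varepsilon\|^2+\frac{2\sigma^2\dim\mathcal F}{N}.$$
For $v=A_0\varepsilon$ and $S=\|v\|^2+\lambda\|v\|_K^2$, inequality (14) gives
$$\frac S2\le\langle\varepsilon,v\rangle_N\le\sqrt S\,\Big(\sum_j\frac{\mu_j}{\mu_j+\lambda}\langle\varepsilon,\phi_j\rangle_N^2\Big)^{1/2}.$$
Hence $\mathbb E_\varepsilon\|v\|^2\le4\sigma^2N^{-2}\sum_ih(X_i)$, where $h=\sum_j\frac{\mu_j}{\mu_j+\lambda}\phi_j^2$.

By (A1), $\mathbb Eh\asymp\lambda^{-\beta}$. By (A3), $0\le h\le\kappa^2\lambda^{-2\gamma}\le\kappa^2/\eta$. Chebyshev's inequality gives $\frac1N\sum_ih(X_i)\le2\mathbb Eh$, except with probability $C/(N\eta)$. So $V\le C\lambda^{-\beta}/N=C\Psi_N(\theta)$. ∎

For $\psi\ne0$ define
$$\Gamma(\psi)=\frac{\|R\psi\|\,\|T^rR\psi\|}{\langle R\psi,\psi\rangle}.$$
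If $\psi$ is the $\langle R\,\cdot,\cdot\rangle$-projection of $w$ onto some subspace, then $\langle R\psi,\psi\rangle=\langle R\psi,w\rangle\le\|T^rR\psi\|\,\|w\|_r$. Therefore
$$\|R\psi\|\le\Gamma(\psi)\|w\|_r . \tag{16}$$

**Lemma C.2.** *Let $\lambda\le s\le t\le1$. Suppose that either $J=(s,t]$, or $s=\lambda$ and $J=(0,t]$. Then every nonzero $\psi\in\Pi_J\mathcal G$ satisfies $\Gamma(\psi)\le C\lambda s^{\bar\rho-1}t^{r-\bar\rho}$.*

*Proof.* Suppose first that $J=(s,t]$ and $t<L_0s$. On this band $\lambda/(2t)\le R\le\lambda/s$. So $\Gamma(\psi)\le C\lambda t^{r-1}$, which implies the claim.

In the other cases, rescale so that $\psi=\Pi_Jg$ with $\|g\|=1$. Since $1-r<\rho$, Lemma A.1 gives
$$\|R\psi\|\le C\lambda s^{\rho-1},\qquad \|T^rR\psi\|\le\lambda\|\Pi_tg\|_{1-r}\le C\lambda t^{r+\rho-1}.$$
We also have
$$\langle R\psi,\psi\rangle\ge c\lambda\max(s^{2\rho-1},t^{2\rho-1}).$$
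If $t\ge L_0s$, this follows from Lemma A.1(3) on the bands $(s,L_0s]$ and $(t/L_0,t]$. If $J=(0,t]$ and $t<L_0\lambda$, it follows from $\langle R\psi,\psi\rangle\ge\frac12\|\Pi_\lambda g\|^2$.

Now divide, using $t^{2\rho-1}$ when $\rho>\frac12$ and $s^{2\rho-1}$ when $\rho<\frac12$. ∎

*Proof of Theorem 3.1(b).* By (6), we may replace $\ell$ by $\min(\ell,\lceil\log N\rceil)$. Put $\theta=\theta_\ell$ and $\lambda=\lambda_\theta$. Since $r\le1$, we have $\|Rw\|\le\lambda^r\|w\|_r$.

If $\ell=0$, take $\mathcal F=\{0\}$. Then $\|\bar e_f\|=\|Rf\|\le C\lambda^\rho$ on $\mathcal C$, and Lemma C.1 applies.

If $\ell\ge1$, take the space (5). It has dimension at most $p\ell$ and satisfies $\Pi_\lambda\mathcal F=\Pi_\lambda\mathcal G$. Its scales are $t_j=M^{-z_j}$ with $M=\lambda^{-1/z_\ell}$, so $t_\ell=\lambda$ and $\lambda M=\lambda^\theta$.

Let $g+w\in\mathcal C$. The function $\Pi_{t_0}g$ lies in $\mathcal F$, and $(I-\Pi_{t_0})g$ is $\langle R\,\cdot,\cdot\rangle$-orthogonal to $\mathcal F$. Hence
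$$\|\bar e_g\|=\|R(I-\Pi_{t_0})g\|\le C\lambda t_0^{\rho-1}=C\lambda M .$$

The $\ell$ bands $J_j$ in (5) are disjoint. So $\bar\psi_w=\sum_j\psi_j$, where $\psi_j$ is the projection of $\Pi_{J_j}w$ onto $\Pi_{J_j}\mathcal G$. By (16), Lemma C.2 and (4),
$$\|R\bar\psi_w\|^2=\sum_j\|R\psi_j\|^2\le C(\lambda M)^2\sum_j\|\Pi_{J_j}w\|_r^2\le C(\lambda M)^2 .$$
Thus $\|\bar e_w\|\le\lambda^r+C\lambda M\le C\lambda^\theta$, and Lemma C.1 completes the proof. ∎

## D Proof of Theorem 4.1

**(a)** Let $\mathcal F=\mathcal G$ and $\lambda\le1$. Then $\bar e_g=0$ for $g\in\mathcal G$. Inequality (16) and Lemma C.2 with $J=(0,1]$ give $\|\bar e_w\|\le C\lambda^{\bar\rho}\|w\|_r$. The upper bound follows from Lemma C.1 with $\theta=\bar\rho$.

For the lower bound, work on $\Omega$. Fix a unit vector $g\in\mathcal G$ and an index $n$ with $\langle g,\phi_n\rangle\ne0$. Lemma B.1(3) covers $\lambda\le\lambda_{\bar\rho}$, and Lemma B.1(4) covers $\lambda\ge\mu_n$.

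For the remaining $\lambda$, take $w=\mu_n^r\phi_n\in\mathcal C$. By Lemma A.1(1), every $h\in\mathcal G$ satisfies
$$\langle Rh,h\rangle\le\|\Pi_\lambda h\|^2+\lambda\|(I-\Pi_\lambda)h\|_K^2\le C\lambda^{\min(1,2\rho)}\|h\|^2 .$$
Therefore
$$c\lambda\le|\langle Rw,g\rangle|=|\langle R\bar\psi_w,g\rangle|\le C\lambda^{\min(1,2\rho)}\|\bar\psi_w\| .$$
Since $\Pi_\lambda w=0$, we obtain
$$\|\bar e_w\|\ge\tfrac12\|\Pi_\lambda\bar\psi_w\|\ge c\lambda^\rho\|\bar\psi_w\|\ge c\lambda^{\bar\rho}.$$
Lemma A.4(2) and (7) now give $B^2\ge c\Psi_N(\bar\rho)$.

**(b)** The upper bound is the case $k=0$ of Theorem 3.1(b). For the lower bound, work on $\Omega$ and put $n_0=n(16\lambda_\rho)$. There are three cases.

* If $k\ge n_0/2$, the rank condition gives $e_f=0$ on $\Phi_{\lceil n_0/2\rceil}$. Lemma B.1(1) yields $V\ge c\Psi_N(\rho)$.
* If $k<n_0/2$ and $\lambda\le\lambda_\rho$, Lemma B.1(3) applies.
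* If $k<n_0/2$ and $\lambda>\lambda_\rho$, then $\Pi_{\lambda_\rho}\Phi_k=\{0\}$. A unit vector $g\in\mathcal G$ therefore has $\|\bar e_g\|\ge\|R\,\Pi_{\lambda_\rho}g\|\ge c\lambda_\rho^\rho$. Lemma A.4(1) and (7) give $B^2\ge c\Psi_N(\rho)$. ∎

**Remark D.1.** Appendix A and Lemma C.1 do not use the condition $\rho>1-r$. If $\rho<\min(r,1-r)$, then Lemma A.1 gives, for a unit vector $g\in\mathcal G$,
$$\|T^rRg\|\le\lambda^r\|\Pi_\lambda g\|+\lambda\|(I-\Pi_\lambda)g\|_{1-r}\le C\lambda^{r+\rho}.$$
Also $\|Rg\|\le C\lambda^\rho$ and $\langle Rg,g\rangle\ge c\lambda^{2\rho}$, so $\Gamma(g)\le C\lambda^r$. By (16) and Lemma C.1, the space $\mathcal F=\mathcal G$ then attains $\Psi_N(r)$, as stated in Section 2.
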